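# Two Copies Suffice: Optimal Client and Data Sampling for Nonconvex SGD on Replicated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to find an $\varepsilon$-stationary point of an average of $n$ smooth nonconvex functions that are stored on clients, at most $m$ per client. If every function is stored once, the optimal number of client contacts is of order $n/m+\sqrt{n/m}\,\varepsilon^{-1}$, attained by PAGE. We ask what happens when the local datasets overlap. We show that storing every function *twice* reduces the complexity to $n/m+(1+\sqrt n/m)\,\varepsilon^{-1}$, and that further copies cannot improve this order. In particular, if $m\ge\sqrt n$, a constant number of contacts per iteration, on average, gives the rate of gradient descent, however many clients there are. The same method keeps the optimal number of gradient evaluations. It rests on a sampling with negative weights that extracts $k^2$ uncorrelated samples from $2k$ clients, and on a gradient estimator in which one contact serves many time scales. Finally, we determine the optimal number of contacts for every storage budget, up to universal constants.

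## 1 Introduction

In distributed training, a method pays for the gradients it computes and also for the clients it contacts. The same is true on one machine, where a client is a block on a disk and a contact is a read. Samples from one client may all be alike, so a large batch from a few clients can be a poor substitute for a batch from the whole dataset. We show that one extra copy of the data removes this obstacle.

### 1.1 Finite-sum optimization on replicated data

Our problem is
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}.\tag{1}$$
A random point $\widehat x$ is *$\varepsilon$-stationary* if $\mathrm E\|\nabla f(\widehat x)\|^2\le\varepsilon$.

A *placement* with capacity $m$ is a family of sets $S_c\subseteq[n]$, one per client, that cover $[n]$ and satisfy $|S_c|\le m$. Its *redundancy* is $\frac1n\sum_c|S_c|$.

In a *contact*, the server chooses a client $c$ and sends it at most $Q$ points. It may then learn the values and gradients at these points of any $f_i$ with $i\in S_c$. Our lower bounds allow any $Q$ that does not depend on $d$. Our methods exchange $\mathcal O(1+\log m)$ vectors per contact, besides sampled indices, and clients keep no state.

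### 1.2 Related work

**The square root.** SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) solve (1) with the optimal $\mathcal O(n+\sqrt n\,\varepsilon^{-1})$ gradient evaluations. Tyurin et al. (2022) extended PAGE to general samplings, and to compositions of client and data samplings over disjoint groups. Later work on disjoint groups treats memory (Sokolov et al., 2026) and the cost of selecting clients (Jiang et al., 2025). In the worst case, the contact complexity for disjoint groups contains the square root of the number of clients.

**Replication.** Gradient coding (Tandon et al., 2017) and its approximate versions (Bitar et al., 2020; Glasgow and Wootters, 2021) replicate data so that the responding clients cover all or most of it. Our contacted clients typically cover a vanishing fraction. Lee et al. (2015) store extra i.i.d. samples for distributed SVRG, which are used up as the method runs. Our storage does not depend on $\varepsilon$.

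**Borrowed tools.** Placing data on the edges of a graph of machines is familiar in distributed storage (El Rouayheb and Ramchandran, 2010). The formula "rows plus columns minus intersections" is the Boolean sum of Gordon (1971), closely related to the rule of Smolyak (1963). Its random version is a degenerate U-statistic (Hoeffding, 1948). Cross-classified survey sampling (Skinner, 2015) uses the intersections alone. Nested reference points appear in SNVRG (Zhou et al., 2018), and Lemma 4 is a discrete Littlewood–Paley inequality. Our lower bound applies the direct-sum argument of Fang et al. (2018) to the hard functions of Carmon et al. (2020) and Arjevani et al. (2019).

**Our goal.** Tyurin et al. (2022) observe that a good split of the functions into groups can speed up PAGE when the functions within a group are similar. We ask what can be gained by splitting them *twice*, with no similarity at all.

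### 1.3 Summary of contributions

- We introduce the *Crossed* sampling. With two copies, its variance decays as $1/k^2$ in the number $k$ of contacted clients. With nonnegative weights and a bounded number of copies, the decay is at best $1/k$ (Section 3).
- We give a method that uses two copies and is optimal in contacts and gradient evaluations at the same time, with no logarithmic factors in either (Section 4).
- We find the optimal number of contacts for every redundancy (Section 5).

**Table 1.** Contact complexities up to constants, with $\mathcal T:=L_+\Delta_0/\varepsilon$.

| Method | Copies | Contacts | Vectors per contact | Comment |
|---|---|---|---|---|
| PAGE (Li et al., 2021; Tyurin et al., 2022) | 1 | $\frac nm+\sqrt{n/m}\,\mathcal T$ | $1$ | |
| PAGE with *Crossed* (new) | 2 | $\frac nm+(n/m)^{1/3}\,\mathcal T$ | $1$ | $m\ge\sqrt n$ |
| Algorithm 1 (new) | 2 | $\frac nm+\big(1+\frac{\sqrt n}m\big)\mathcal T$ | $1+\log m$ | |
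| Theorem 4 (new) | 3 | $\frac nm+\mathcal T$ | $1$ | $m\ge n^{2/3}$ |
| Lower bound | any | $\frac nm+\big(1+\frac{\sqrt n}m\big)\mathcal T$ | any | |

## 2 Assumptions

For $a=(a_1,\dots,a_n)\in(\mathbb R^d)^n$, write
$$\bar a:=\frac1n\sum_{i=1}^n a_i,\qquad V(a):=\frac1n\sum_{i=1}^n\|a_i-\bar a\|^2 .$$
Let $u(x):=(\nabla f_1(x),\dots,\nabla f_n(x))$.

**Assumption 1.** The value $f^*:=\inf f$ is finite. We set $\Delta_0:=f(x^0)-f^*$.

**Assumption 2.** The gradient $\nabla f$ is $L_-$-Lipschitz.

**Assumption 3** (Hessian variance; Szlendak et al., 2021). For some $L_\pm>0$ and all $x,y$, we have $V(u(x)-u(y))\le L_\pm^2\|x-y\|^2$.

Assumptions 2 and 3 hold with $L_-=L_\pm=L_+$ under mean-squared smoothness:
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L_+^2\|x-y\|^2\qquad\forall x,y.\tag{2}$$

We measure samplings by the $AB$ inequality of Tyurin et al. (2022) with uniform weights. A random map $\mathbf S$ belongs to $\mathbb S(A,B)$, where $A,B\ge0$, if for all $a$
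$$\mathrm E\,\mathbf S(a)=\bar a,\qquad \mathrm E\|\mathbf S(a)-\bar a\|^2\le\frac An\sum_{i=1}^n\|a_i\|^2-B\|\bar a\|^2 .$$
For $A=B$ the right-hand side is $A\,V(a)$. The *Uniform With Replacement* sampling with batch size $\tau$ has $A=B=1/\tau$.

In Sections 3 and 4, $n\ge4$ is a power of four and $m\le n$ is a power of two. Section 5 covers all $n$ and $m$.

## 3 Crossing of Samplings

### 3.1 Grid placement

Let $q:=\min\{m,n/m\}$ and $G:=n/(qm)$. Then $\sqrt G=\max\{1,\sqrt n/m\}$ is a power of two, and $q\sqrt G\le\sqrt n$.

Arrange the functions, in any order, into $G$ tables of $q\times q$ cells with $m/q$ functions per cell. Give each row of each table to one client, and each column to another. Every client stores $m$ functions, and every function is stored twice. The $Gq=n/m$ row clients together hold all the data.

### 3.2 *Crossed* sampling

Fix $k\ge1$. In every table $\nu\in[G]$, draw rows $I_{\nu1},\dots,I_{\nu k}$ and columns $J_{\nu1},\dots,J_{\nu k}$ independently and uniformly. For every triple $(\nu,s,s')$, use separate independent seeds to draw three indices:

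- $X_{\nu ss'}$, uniform in the row $I_{\nu s}$;
- $Y_{\nu ss'}$, uniform in the column $J_{\nu s'}$;
- $Z_{\nu ss'}$, uniform in the cell where this row and column meet.

The *Crossed* sampling is
$$\mathbf S(a):=\frac1{Gk^2}\sum_{\nu=1}^G\sum_{s,s'=1}^k\big(a_{X_{\nu ss'}}+a_{Y_{\nu ss'}}-a_{Z_{\nu ss'}}\big).\tag{3}$$

**Theorem 1.** *The Crossed sampling uses at most $2Gk$ clients and $3Gk^2$ functions. It belongs to $\mathbb S(A,B)$ with $A=B=3/(Gk^2)$.*

This already improves PAGE. For $A=B$, Tyurin et al. (2022) show that PAGE with full-gradient probability $p$ needs at most $\frac{2\Delta_0}\varepsilon\big(L_-+\sqrt{A(1-p)/p}\,L_\pm\big)$ iterations. If $m\ge\sqrt n$, then $G=1$ and $q=n/m$. Taking $k=\lceil q^{1/3}\rceil$ and $p=k/(k+q)$ costs at most $3k$ contacts per iteration in expectation, which gives the second row of Table 1.

### 3.3 The power of negative weights

The samplings listed by Tyurin et al. (2022), and their compositions, have nonnegative weights. No such sampling has the decay of Theorem 1.

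**Theorem 2.** *Take any placement with capacity $m$ and at most $r$ copies of each function, and let $d$ be at least the number of clients. Suppose that $\mathbf S(a)=\sum_i\xi_ia_i$ belongs to $\mathbb S(A,B)$. Suppose also that the random weights $\xi_i\ge0$ do not depend on $a$, and that their support is always covered by at most $k\le n/(2m)$ clients. Then $A\ge1/(4rk)$.*

*Proof.* Let $a_i$ be the indicator vector of the set of clients that store $f_i$. Then $\|a_i\|^2\le r$, and every coordinate of $\bar a$ is at most $m/n$. Summing the coordinates of $\mathbf S(a)-\bar a$ over the covering clients gives
$$\sqrt k\,\|\mathbf S(a)-\bar a\|\ge\sum_i\xi_i-\frac{km}n .$$
By unbiasedness, the right-hand side has mean at least $1/2$. Hence $Ar\ge\mathrm E\|\mathbf S(a)-\bar a\|^2\ge1/(4k)$. ∎

## 4 An Optimal Method with Two Copies

Consider $G=1$. The gradients can change $k$ times more over $k$ iterations than over one, and by Theorem 1, $\mathcal O(k)$ contacts estimate this change accurately enough. Thus each dyadic time scale costs $\mathcal O(1)$ contacts per iteration.

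Treating the scales separately would lose logarithmic factors in both cost and variance. We avoid the first loss by letting the scales share their contacts. We avoid the second by estimating second differences instead of first differences.

### 4.1 Decomposition over time scales

Set $x^t:=x^0$ for $t<0$, and $u^t:=u(x^t)$. For a *level* $\ell\ge0$, define
$$D_{\ell,j}:=u^{j2^\ell}-2u^{(j-1)2^\ell}+u^{(j-2)2^\ell},$$
which vanishes for $j\le0$. Write $t=(j+\theta)2^\ell$ with $j=\lfloor t/2^\ell\rfloor$ and $\theta\in[0,1)$. Define the extrapolation
$$P_\ell^t:=(2+\theta)\,u^{(j-1)2^\ell}-(1+\theta)\,u^{(j-2)2^\ell}$$
and the coefficients
$$(c^t_{\ell,1},c^t_{\ell,2},c^t_{\ell,3}):=\begin{cases}\big(2+\theta,\ 1+\tfrac\theta2,\ 0\big),& j\text{ even},\\[2pt] \big(2+\theta,\ 3+\theta,\ \tfrac{3+\theta}2\big),& j\text{ odd}.\end{cases}$$
Lemma 2 shows that for every $K\ge1$,
$$u^t=P_K^t+D_{0,t}+\sum_{\ell=0}^{K-1}\sum_{i=1}^3c^t_{\ell,i}\,D_{\ell,\lfloor t/2^\ell\rfloor-i}.\tag{4}$$
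The three points that define $D_{\ell,j}$ are known at iteration $j2^\ell$, but the double sum needs $D_{\ell,j}$ only $2^\ell$ iterations later. This delay makes sharing possible.

### 4.2 The method

Fix a power of two $\kappa\ge1$, and put
$$2^K:=\kappa\sqrt n,\qquad H:=\kappa\sqrt G,\qquad \tau_\ell:=\max\{1,4^\ell/\kappa^2\}.$$
For $0\le\ell<K$ and $j\ge1$, the *job* $(\ell,j)$ computes an estimate $\widehat D_{\ell,j}$ of the mean $\bar D_{\ell,j}$ during its *window* $j2^\ell\le t<(j+1)2^\ell$. We set $\widehat D_{\ell,j}:=0$ for $j\le0$. There are two kinds of jobs.

**Shared jobs** are those with $H\le2^\ell<qH$. Call the positive multiples of $H$ *ticks*. At every tick, the server draws and contacts one uniform row and one uniform column in every table.

The window of a shared job contains $k=2^\ell/H$ ticks, and $Gk^2=\tau_\ell$. The job applies (3) to $D_{\ell,j}$, using the rows and columns of these ticks and its own seeds, drawn at its first iteration. Row clients evaluate the $X$ terms and column clients the $Y$ terms. Each $Z$ term is evaluated by whichever of its two clients is contacted later, with ties going to the row. No client needs to know future draws.

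**Plain jobs** are all the others. At its first iteration, such a job applies a fresh *Uniform With Replacement* sampling with batch size $\tau_\ell$ to $D_{\ell,j}$, using the row clients.

If $q=1$, there are no shared jobs, and we omit the ticks and the column clients.

> **Algorithm 1.** Input: $x^0$, stepsize $\gamma$, parameter $\kappa$. For $t=0,1,\dots$:
>
> 1. If $2^K$ divides $t$, compute $\nabla f(x^t)$ from the row clients.
> 2. Run the plain jobs whose windows start at $t$.
> 3. If $t$ is a tick, contact the new rows and columns and advance all open shared jobs.
> 4. Set $g^t=\bar P_K^t+\widehat D_{0,t}+\sum_{\ell=0}^{K-1}\sum_{i=1}^3c^t_{\ell,i}\widehat D_{\ell,\lfloor t/2^\ell\rfloor-i}$.
> 5. Set $x^{t+1}=x^t-\gamma g^t$.

The mean $\bar P^t_K$ is known exactly from step 1. A contact serves at most $\max\{1,\log_2q\}$ jobs. For each job, the client receives three points and returns one vector.

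**Theorem 3.** *Suppose that Assumption 3 holds. Apply steps 1–4 to any sequence in which $x^t$ is determined by the draws made before iteration $t$. Then for every $T$,*
$$\sum_{t=0}^{T}\mathrm E\|g^t-\nabla f(x^t)\|^2\le\Lambda^2\sum_{t=1}^T\mathrm E\|x^t-x^{t-1}\|^2\tag{5}$$
*with $\Lambda=165\kappa L_\pm$. Iterations $0,\dots,T$ use at most $n/m+(2+5\sqrt G/\kappa)T$ contacts and $n+(18+10\sqrt n/\kappa)T$ gradient evaluations.*

Let $\widehat x^T$ be chosen uniformly from $x^0,\dots,x^{T-1}$.

**Corollary 1.** *Suppose that Assumptions 1–3 hold. Let $\kappa$ be the least power of two that is at least $\max\{1,L_-/L_\pm\}$, and let $\gamma=(166\kappa L_\pm)^{-1}$. Then Algorithm 1 finds an $\varepsilon$-stationary point with*
$$\mathcal O\Big(\frac nm+\Big(L_-+\Big(1+\frac{\sqrt n}m\Big)L_\pm\Big)\frac{\Delta_0}\varepsilon\Big)\ \text{contacts and}\ \ \mathcal O\Big(n+\big(L_-+\sqrt n\,L_\pm\big)\frac{\Delta_0}\varepsilon\Big)\ \text{gradient evaluations}.$$

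*Proof.* By (5) and Fact 1 in Appendix A, it suffices to take $T=\lceil332\kappa L_\pm\Delta_0/\varepsilon\rceil$. Substitute this into Theorem 3, and use $\kappa L_\pm\le2\max\{L_-,L_\pm\}$ and $\sqrt G\le n/m$. ∎

The gradient complexity equals the refined bound of Tyurin et al. (2022) for uniform sampling, so saving contacts costs only a constant factor in computation.

### 4.3 Three copies and short messages

When clients are large, a third copy removes the logarithm from the message length.

**Theorem 4.** *Suppose that Assumptions 1–3 hold and $m\ge n^{2/3}$. There is a placement with three copies, and a variant of Algorithm 1, that attain both bounds of Corollary 1. In each contact, the client receives at most three points and returns one vector.*

## 5 The Optimal Trade-off Between Storage and Contacts

Consider all problems (1), in all dimensions, that satisfy (2) with $L_+\le L$ and have $\Delta_0\le\Delta$. Let $C^*(\rho)$ be the least $C$ with the following property. For some placement with capacity $m$ and redundancy at most $\rho$, some randomized algorithm finds an $\varepsilon$-stationary point of every such problem with at most $C$ contacts.

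**Theorem 5.** *For all integers $1\le m\le n$, all $\rho\ge1$ and all $0<\varepsilon<L\Delta$,*
$$C^*(\rho)=\Theta\left(\frac nm+\Big(1+\frac{\sqrt n}m+\max\{2-\rho,0\}\sqrt{\frac nm}\Big)\frac{L\Delta}\varepsilon\right),$$
*with universal constants.*

Thus redundancy two is a threshold. A fixed $\rho<2$ improves on one copy by at most a constant factor. At $\rho=2$, the complexity is already that of a server that may query *any* $m$ functions in each contact.

**Scope.** The bounds are worst-case, with the placement fixed before the functions are chosen. The lower bound does not address a secret random shuffle of the data, or adaptive local steps within one contact. Replication must be permitted, as it is in clusters and storage systems but often not on private devices. Our constants are large and not optimized. We do not know whether two copies allow the optimal number of contacts with $\mathcal O(1)$ vectors per contact.

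## A Auxiliary Facts

**Fact 1.** *Let Assumptions 1 and 2 hold, and let $x^{t+1}=x^t-\gamma g^t$. If (5) holds for some $\Lambda$ and $\gamma\le(L_-+\Lambda)^{-1}$, then $\mathrm E\|\nabla f(\widehat x^T)\|^2\le2\Delta_0/(\gamma T)$.*

To see this, take the descent lemma of Li et al. (2021),
$$f(x^{t+1})\le f(x^t)-\frac\gamma2\|\nabla f(x^t)\|^2-\Big(\frac1{2\gamma}-\frac{L_-}2\Big)\|x^{t+1}-x^t\|^2+\frac\gamma2\|g^t-\nabla f(x^t)\|^2 .$$
Sum it over $t<T$, take expectations, and use (5) together with $\gamma L_-+\gamma^2\Lambda^2\le1$.

**Fact 2** (Arjevani et al., 2019, Section 4, with exact gradients and after rescaling). *There is a universal $c_0>0$ with the following property. For all integers $Q,R\ge1$ and all $\lambda,\delta>0$, there are a dimension $d_0$ and a distribution on functions $F:\mathbb R^{d_0}\to\mathbb R$ with $\lambda$-Lipschitz gradient and $F(0)-\inf F\le\delta$. Under this distribution, the output $y$ of any randomized algorithm with $R$ rounds of $Q$ simultaneous value-and-gradient queries satisfies $\|\nabla F(y)\|^2\ge c_0\lambda\delta/R$ with probability at least $3/4$.*

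## B Derivation of the Parameters for the *Crossed* Sampling

Let $\bar a_\nu$ and $V_\nu(a)$ be the mean and variance of $a$ over table $\nu$. Then $\frac1G\sum_\nu\bar a_\nu=\bar a$ and $\frac1G\sum_\nu V_\nu(a)\le V(a)$. The error $\mathbf S(a)-\bar a$ is the average of the $Gk^2$ *terms*
$$\zeta_{\nu ss'}:=a_{X_{\nu ss'}}+a_{Y_{\nu ss'}}-a_{Z_{\nu ss'}}-\bar a_\nu .$$

**Lemma 1.** *We have $\mathrm E[\zeta_{\nu ss'}\mid I_{\nu s}]=\mathrm E[\zeta_{\nu ss'}\mid J_{\nu s'}]=0$ and $\mathrm E\|\zeta_{\nu ss'}\|^2\le3V_\nu(a)$.*

*Proof.* Drop the subscripts, and shift $a$ so that $\bar a_\nu=0$. Given $I$, the indices $X$ and $Z$ are independent and uniform in row $I$, while $Y$ is uniform in the table. Hence $\mathrm E[\zeta\mid I]=0$. Also $\mathrm E\langle a_X,a_Z\rangle\ge0$, since it is the expected squared norm of the row mean. By symmetry, $\mathrm E[\zeta\mid J]=0$ and $\mathrm E\langle a_Y,a_Z\rangle\ge0$.

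The indices $X$ and $Y$ are independent, so $\mathrm E\langle a_X,a_Y\rangle=0$. Each of $X,Y,Z$ is uniform in the table. Expanding the square gives the bound. ∎

*Proof of Theorem 1.* Take two distinct terms. Either the row draw or the column draw of the second is not used by the first. Average over this draw and over the seeds of the second term. By Lemma 1, the two terms are uncorrelated. Therefore
$$\mathrm E\|\mathbf S(a)-\bar a\|^2\le\frac{k^2\sum_\nu3V_\nu(a)}{(Gk^2)^2}\le\frac{3V(a)}{Gk^2}.$$
Unbiasedness follows from Lemma 1, and the two counts follow from (3). ∎

## C Missing Proofs: The Method

**Lemma 2.** *Identity (4) holds.*

*Proof.* Fix $\ell$, write $t=(j+\theta)2^\ell$, and let $U_i:=u^{(j-i)2^\ell}$. Then $P_\ell^t=(2+\theta)U_1-(1+\theta)U_2$ and $D_{\ell,j-i}=U_i-2U_{i+1}+U_{i+2}$. Moreover,
$$P_{\ell+1}^t=\begin{cases}(2+\frac\theta2)U_2-(1+\frac\theta2)U_4,& j\text{ even},\\[2pt] \frac{5+\theta}2U_3-\frac{3+\theta}2U_5,& j\text{ odd}.\end{cases}$$
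Comparing the coefficients of $U_1,\dots,U_5$ gives $P^t_\ell-P^t_{\ell+1}=\sum_{i=1}^3c^t_{\ell,i}D_{\ell,j-i}$. Sum this over $\ell<K$ and add $u^t-P_0^t=D_{0,t}$. ∎

For a job $\alpha=(\ell,j)$, define
$$e_\alpha:=\widehat D_\alpha-\bar D_\alpha,\qquad\sigma_\alpha^2:=\kappa^24^{-\ell}\,\mathrm E\,V(D_\alpha).$$
Both are zero for $j\le0$. Different jobs share clients, and the input of a later job depends on clients used by earlier jobs. The next lemma accounts for both effects.

**Lemma 3.** *For any jobs $\alpha$ and $\beta$, possibly equal, at levels $\ell$ and $\ell'$,*
$$|\mathrm E\langle e_\alpha,e_\beta\rangle|\le3\cdot2^{-|\ell-\ell'|}\sigma_\alpha\sigma_\beta .$$

*Proof.* Assume that $\beta$ starts no earlier than $\alpha$. Let $\mathcal F$ be generated by the draws made before the first iteration of $\beta$. Both $D_\alpha$ and $D_\beta$ are $\mathcal F$-measurable, and all draws used by $\beta$ are independent of $\mathcal F$. In particular, $\mathrm E[e_\beta\mid\mathcal F]=0$.

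If $\alpha=\beta$ is plain, then $\mathrm E\|e_\alpha\|^2=\mathrm EV(D_\alpha)/\tau_\ell\le\sigma_\alpha^2$.

If $\alpha\ne\beta$ and at least one is plain, the jobs use disjoint sets of draws. Their errors are independent given $\mathcal F$, so the expectation is zero.

Now let both jobs be shared. Then $e_\alpha$ and $e_\beta$ are averages of $\tau_\ell$ and $\tau_{\ell'}$ terms, as in Appendix B. Label each term by its table, the tick of its row, and the tick of its column.

Take a term of $\alpha$ and a term of $\beta$ with different labels. Either the row draw or the column draw of the second is not used by the first. This draw and the seeds of the second term are independent of $\mathcal F$ and of all other draws. Averaging over them and applying Lemma 1 shows that the pair contributes zero.

There are at most $\min\{\tau_\ell,\tau_{\ell'}\}/G$ pairs with equal labels in each table $\nu$. Apply Lemma 1 to each term, conditionally on the draws made before its own job starts. By Cauchy–Schwarz, such a pair contributes at most $3\sqrt{\mathrm EV_\nu(D_\alpha)\,\mathrm EV_\nu(D_\beta)}$ in absolute value. Using Cauchy–Schwarz again over the tables, we get
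$$|\mathrm E\langle e_\alpha,e_\beta\rangle|\le\frac{3\sqrt{\mathrm EV(D_\alpha)\,\mathrm EV(D_\beta)}}{\max\{\tau_\ell,\tau_{\ell'}\}}.$$
Since $\tau_\ell=4^\ell/\kappa^2$ for shared jobs, this is the claim. ∎

**Lemma 4.** *For every sequence $(u^t)$ that is constant for $t\le0$,*
$$\sum_{\ell\ge0}2^{-\ell}\sum_{j:\,j2^\ell\le T}V(D_{\ell,j})\le30\sum_{t=1}^TV(u^t-u^{t-1}).$$

*Proof.* Redefine $u^t:=u^T$ for $t>T$, which changes neither side. Let
$$\Phi^2:=\sum_{\ell\ge0}\sum_{j\in\mathbb Z}2^{-\ell}V(D_{\ell,j}).$$
This sum is finite. Indeed, the $D_{\ell,j}$ are bounded, each level has finitely many nonzero ones, and a level with $2^\ell\ge T$ has at most two. Split $\Phi^2=\Phi_{\rm e}^2+\Phi_{\rm o}^2$ into the sums over even and odd $j$.

We have $D_{\ell,j}=\sum_th_{\ell,j}(t)(u^t-u^{t-1})$, where $h_{\ell,j}$ equals $1$ on $((j-1)2^\ell,j2^\ell]$, equals $-1$ on $((j-2)2^\ell,(j-1)2^\ell]$, and vanishes elsewhere. For even $j$, these are the Haar functions on $\mathbb Z$. They are orthogonal, with squared norms $2^{\ell+1}$. Since $V$ is a positive semidefinite quadratic form, Bessel's inequality gives
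$$\Phi_{\rm e}^2\le2\sum_{t=1}^TV(u^t-u^{t-1}).$$

For odd indices, use the identity
$$2D_{\ell,2j-1}=D_{\ell+1,j}-D_{\ell,2j}-D_{\ell,2j-2}.$$
By the triangle inequality, $\Phi_{\rm o}\le\Phi/\sqrt2+\Phi_{\rm e}$. Hence $\Phi^2\le\Phi^2/2+\sqrt2\,\Phi\,\Phi_{\rm e}+2\Phi_{\rm e}^2$. This gives $\Phi\le(\sqrt2+\sqrt6)\Phi_{\rm e}$, so $\Phi^2\le15\Phi_{\rm e}^2$. ∎

*Proof of Theorem 3.* We start with the error. For $j=\lfloor t/2^\ell\rfloor$, put
$$y_\ell^t:=3\sigma_{\ell,j-1}+4\sigma_{\ell,j-2}+2\sigma_{\ell,j-3}+\mathbf 1_{\{\ell=0\}}\sigma_{0,t}.$$
By (4), the difference $g^t-\nabla f(x^t)$ is a linear combination of the errors $e_\alpha$. Its coefficients are deterministic, nonnegative, and bounded by those in $y^t_\ell$. Lemma 3 and the bound $\sum_{i\in\mathbb Z}2^{-|i|}=3$ give
$$\mathrm E\|g^t-\nabla f(x^t)\|^2\le3\sum_{\ell,\ell'<K}2^{-|\ell-\ell'|}y^t_\ell y^t_{\ell'}\le9\sum_{\ell<K}(y^t_\ell)^2.\tag{6}$$

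The coefficients in $y_\ell^t$ sum to at most $10$, and each $j$ corresponds to at most $2^\ell$ values of $t$. By Cauchy–Schwarz,
$$\sum_{t=0}^T(y_\ell^t)^2\le100\cdot2^\ell\sum_{j:\,j2^\ell\le T}\sigma_{\ell,j}^2=100\,\kappa^2\,2^{-\ell}\sum_{j:\,j2^\ell\le T}\mathrm EV(D_{\ell,j}).$$
Sum over $\ell$, apply Lemma 4 to every realization, and use Assumption 3. Since $9\cdot100\cdot30\le165^2$, we obtain (5).

Next we count contacts. Iteration $0$ uses $n/m$. By iteration $T$, at most $T/2^\ell$ jobs of level $\ell$ have started.

- Plain jobs with $2^\ell<H$ use at most $\tau_\ell\le1+4^\ell/\kappa^2$ contacts each. Their total is at most $T(2+H/\kappa^2)=T(2+\sqrt G/\kappa)$.
- The ticks use at most $2GT/H=2T\sqrt G/\kappa$ contacts.
- Plain jobs with $2^\ell\ge qH$ use at most $Gq$ contacts each. So do the full gradients, which we count as level $K$, noting that $2^K\ge qH$. Their total is at most $2TGq/(qH)=2T\sqrt G/\kappa$.

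Finally, a job of level $\ell$ evaluates at most $3\tau_\ell$ functions at three points. All jobs together need at most $9T\sum_{\ell<K}\tau_\ell2^{-\ell}\le9T(2+\sqrt n/\kappa)$ gradients. The full gradients need at most $n+T\sqrt n/\kappa$. ∎

*Proof of Theorem 4.* Here $q=n/m$ and $q^3$ divides $n$. Arrange the functions into a $q\times q\times q$ array of equal cells. Give each of the $3q$ axis-parallel slices to a client.

Draw $k$ independent uniform coordinates along each axis. Consider any of the $k^3$ resulting triples $(I_1,I_2,I_3)$. For every nonempty $\Gamma\subseteq\{1,2,3\}$, use a fresh seed to draw $X_\Gamma$ uniformly among the functions whose coordinates in $\Gamma$ agree with the triple. Let $\mathbf S(a)$ be the average, over the triples, of
$$\sum_{\Gamma\ne\emptyset}(-1)^{|\Gamma|+1}a_{X_\Gamma}.$$

Condition on $I_2$ and $I_3$. For nonempty $\Gamma\subseteq\{2,3\}$, the indices $X_\Gamma$ and $X_{\Gamma\cup\{1\}}$ then have the same law and opposite signs, and $X_{\{1\}}$ is uniform on $[n]$. So the displayed sum has conditional mean $\bar a$. The same holds for the other two axes.

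As in Theorem 1, the $k^3$ sums are therefore uncorrelated. The seven signs add up to one and each $X_\Gamma$ is uniform, so each sum has variance at most $49V(a)$. Thus $A=B=49/k^3$, with at most $3k$ clients.

Run every job at its first iteration with a fresh copy of this sampling and $k=\lceil\tau_\ell^{1/3}\rceil$. Distinct jobs have uncorrelated errors, and $\mathrm E\|e_\alpha\|^2\le49\sigma_\alpha^2$. Hence the final bound in (6) holds with $49$ in place of $9$, and (5) holds with $\Lambda=385\kappa L_\pm$.

A job uses at most $6\cdot2^{2\ell/3}$ contacts and $21k^3\le168\tau_\ell$ gradients. Since $\sum_\ell2^{-\ell/3}<\infty$ and $q\le2^K$, the totals are $n/m+\mathcal O(T)$ contacts and $n+\mathcal O((1+\sqrt n/\kappa)T)$ gradients. Conclude as in Corollary 1, with $\gamma=(386\kappa L_\pm)^{-1}$. ∎

## D Missing Proofs: The Trade-off

We prove Theorem 5. Let $\eta:=\max\{2-\rho,0\}$.

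### D.1 Upper bound

Choose $U\subseteq[n]$ with $|U|=\lceil\eta n\rceil$. We store the functions in $U$ once and the others at most twice, so the redundancy is at most $2-\eta\le\rho$. Write $f=f^{(1)}+f^{(2)}$, where $f^{(1)}:=\frac1n\sum_{i\in U}f_i$. We pad both parts with zero functions, which need no storage.

**The part stored twice.** Take a power of four $n'\in(n,4n]$ and a power of two $m'\in(m/2,m]$. The function $f^{(2)}$ is an average of $n'$ functions, each equal to zero or to $(n'/n)f_i$ for some $i\notin U$. They satisfy (2) with constant $2L$.

Use steps 1–4 with capacity $m'$ and $\kappa=1$. By Theorem 3, inequality (5) holds for $f^{(2)}$ with $\Lambda=330L$, at a cost of $\mathcal O(n/m+(1+\sqrt n/m)T)$ contacts.

**The part stored once.** Skip this part if $U$ is empty. Otherwise, split $U$ into $N=\lceil\eta n/m\rceil$ sets $S_c$ of size at most $m$, and take a power of four $N'\in(N,4N]$. The function $f^{(1)}$ is an average of $N'$ functions, each equal to zero or to $\frac{N'}n\sum_{i\in S_c}f_i$. By Cauchy–Schwarz, they satisfy (2) with constant $\omega L$, where $\omega:=\sqrt{N'm/n}\le\sqrt8$.

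Apply steps 1–4 to these $N'$ functions with capacity one. Then $q=1$, so no second copy is needed. Choose the power of two $\kappa\ge1$ with $3/2<\kappa\omega\le3$. Inequality (5) holds for $f^{(1)}$ with $\Lambda=495L$. The cost is at most $N'+(2+5\sqrt{N'}/\kappa)T$ contacts, where $N'\le 8n/m$ and
$$\frac{\sqrt{N'}}\kappa\le N'\sqrt{\frac mn}\le4\eta\sqrt{\frac nm}+4 .$$

**Combining the parts.** Run the two estimators with independent draws along the same iterates, and let $g^t$ be their sum. Theorem 3 applies to each one after conditioning on all draws of the other. By the triangle inequality, (5) holds for $f$ with $\Lambda=825L$. Fact 1, with $\gamma=(826L)^{-1}$ and $T=\lceil1652L\Delta/\varepsilon\rceil$, gives the upper bound.

### D.2 Lower bound

Fix a placement and an algorithm that succeeds with at most $C$ contacts. Take $x^0=0$.

**The term $n/m$.** Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and define on $\mathbb R^n$
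$$f_i(x)=\tfrac L2\|x\|^2+\sqrt{2nL\Delta}\,\xi_ix_i .$$
Then $L_+=L$, $\Delta_0=\Delta$, and $\nabla f(x)=Lx+\sqrt{2L\Delta/n}\,\xi$.

If $C\le n/(2m)$, at least $n/2$ functions lie on no contacted client. Given everything the algorithm has seen, their signs are still uniform. Each contributes at least $2L\Delta/n$ to the expected squared gradient norm, so $\mathrm E\|\nabla f(\widehat x)\|^2\ge L\Delta>\varepsilon$. Hence
$$C>\frac n{2m}.\tag{7}$$

**Lemma 5.** *Let $U_1,\dots,U_N\subseteq[n]$ be disjoint sets of size $s$. Suppose that every client meets at most $r$ of them, and that $N/r\le n/m$. Then*
$$C\ge\frac{c_0}{12}\cdot\frac Nr\sqrt{\frac sn}\cdot\frac{L\Delta}\varepsilon .$$

*Proof.* Put $R:=\lfloor4rC/N\rfloor+1$, $\lambda:=L\sqrt{s/n}$ and $\delta:=\Delta/N$. Draw $F_1,\dots,F_N$ independently from the distribution in Fact 2. For $x=(x_1,\dots,x_N)\in(\mathbb R^{d_0})^N$, set $f_i(x):=\frac nsF_\nu(x_\nu)$ if $i\in U_\nu$, and set the remaining functions to zero. Then $f(x)=\sum_\nu F_\nu(x_\nu)$ and $\Delta_0\le\Delta$. Inequality (2) holds with $L_+^2=\frac ns\lambda^2=L^2$.

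Let $R_\nu$ be the number of contacts with clients that meet $U_\nu$. Since $\sum_\nu R_\nu\le rC$, at most $N/4$ indices $\nu$ have $R_\nu>R$.

Fix $\nu$. Regard the other functions as internal randomness of the algorithm, and stop it, with output zero, if it attempts an $(R+1)$-th such contact. This gives an algorithm for $F_\nu$ with at most $R$ rounds. By Fact 2,
$$\mathbf{Prob}\big(\|\nabla F_\nu(\widehat x_\nu)\|^2\ge c_0\lambda\delta/R\big)\ge\tfrac34-\mathbf{Prob}(R_\nu>R).$$
Summing over $\nu$ gives $\varepsilon\ge\mathrm E\|\nabla f(\widehat x)\|^2\ge c_0\lambda\Delta/(2R)$. By (7), we have $1<2rC/N$, so $R\le6rC/N$. The claim follows. ∎

We apply Lemma 5 three times.

1. The single set $[n]$ has $(N,s,r)=(1,n,1)$. It gives $C=\Omega(L\Delta/\varepsilon)$.

2. The singletons have $(N,s,r)=(n,1,m)$. They give $C=\Omega\big(\frac{\sqrt n}m\cdot\frac{L\Delta}\varepsilon\big)$.

3. If $\eta n<2m$, then $\eta\sqrt{n/m}\le\sqrt2$, and the first case already covers the remaining term. Assume that $\eta n\ge2m$. Since the redundancy is at most $\rho$, at least $\eta n$ functions are stored exactly once. Go through the clients in order, adding all such functions of each client to the current group. Close the group as soon as it has at least $m$ elements.

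   Closed groups have fewer than $2m$ elements, and fewer than $m$ are left over. So there are $N\ge\eta n/(4m)$ closed groups. Keep $m$ elements of each. Every client meets at most one group, and $N\le n/m$. Lemma 5 with $s=m$ and $r=1$ gives $C=\Omega\big(\eta\sqrt{n/m}\cdot L\Delta/\varepsilon\big)$.

Together with (7), these bounds prove Theorem 5. ∎
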